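# Independent Test Sets Inside Right-Rotationally Invariant Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Under a right-rotationally invariant design, held-out rows need not be independent of the training rows, so ordinary validation can fail. We ask whether such a dataset can be divided in some other way into a training set and an independent i.i.d. Gaussian test set. We work in the linear model with Gaussian noise of unknown variance. Under a checkable condition on the observed singular values, a rotation of the samples produces $k$ such test points, up to total variation error $e^{-k}$. Under proportional asymptotics, for designs of full row rank whose limiting spectrum is bounded away from zero, we find the exact supremum of the training fractions compatible with a test set of proportional size. The upper bound covers every randomized procedure that is valid uniformly over the signal and noise level. The supremum equals one precisely when $\lim p/n$ is at least an explicit spectral integral. It equals one at every aspect ratio for autocorrelated, equicorrelated and multivariate $t$ designs.

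# 0 Introduction

The simplest way to judge a regression method is to set some data aside. With i.i.d. samples this requires no theory of the method being judged, because the held-out rows are a fresh sample.

Luo [Luo24] studies regression with right-rotationally invariant designs, whose rows may be heavily dependent. He observes that the error on a held-out block of rows, like the leave-one-out error, depends on the left singular vectors, about which the model says nothing [Luo24, Remark 1 and Appendix A.4.1]. He therefore turns to a criterion built on the risk formula for ridge regression.

The rows, however, are only one basis of the sample space, and white Gaussian noise looks the same in every orthonormal basis. This suggests a question. *Does a right-rotationally invariant dataset contain an independent i.i.d. test set, and how much training data must be given up to obtain it?*

The answer has a phase transition. Suppose that the noise is Gaussian with unknown variance, that $X\in\mathbb R^{n\times p}$ has rank $n$, and that $p/n\to\gamma$. Suppose also that the spectrum of $XX^\top$ converges to a law $\nu$ whose support has endpoints $0<a<b<\infty$. Then a test set of proportional size can be extracted at an arbitrarily small fractional cost, uniformly over the signal and noise level, if and only if

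$$\gamma\ \ge\ 1+\int\frac{ab}{(t-a)(b-t)}\,d\nu(t). \tag{0.1}$$

When (0.1) fails, we compute the exact cost.

We review earlier work in Chapter 1. In Chapter 2, we construct the split in finite samples and use it to estimate the risk of arbitrary algorithms. In Chapter 3, we determine the best possible training fraction and evaluate it on examples. The proof of the upper bound is deferred to Appendix A.

# 1 The existing theory

## 1.1 Cross-validation with dependent samples

The closest work is ROTI-GCV [LLS24], which develops the criterion of [Luo24]. It is consistent for the risk of ridge regression when the singular values are bounded. For the same designs, [LS23] debiases estimators with separable convex penalties. For Gaussian designs, [AZP24] corrects generalized cross-validation for ridge when the noise shares the correlations of the rows. A general distributional condition for cross-validation to be unbiased is given in [RR19].

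The high dimensional corrections above depend on the structure of the estimator. Our construction applies to every algorithm, holds in finite samples, and needs no bound on the largest singular value. In exchange, it requires Gaussian noise, which [LLS24] does not. Like any hold-out method, it evaluates the fit on the training part rather than on the full data.

## 1.2 Splitting by randomization

Rotating the samples before validating goes back to [GHW79], and random rotations are used in [Per09]. Gaussian data fission [Lei+21] adds noise of a known or estimated variance to the labels and leaves the design unchanged. In [Dha+24], the authors rotate i.i.d. Gaussian rows into new independent rows. They also show that a single Gaussian vector with unknown covariance has no nontrivial exact decomposition into independent pieces. Without noise, a rotationally invariant design can be made Gaussian by left multiplication [Abb+19], but with noise this creates correlated errors.

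We borrow several ideas. Simulating data and matching a Gram matrix is related to thinning by sufficient statistics [Dha+23; Dha+25]. Our matching step is the theorem of Fan and Pall [FP57]. The comparison of two fixed Gaussian linear models with unknown variance is due to [HT74], with deficiencies studied in [Swe80]. Here the target design is random and its training part is free to be optimized. Lastly, the mechanism behind (0.1) is the outlier transition for low-rank perturbations [BN11].

# 2 Hold-out sets beyond i.i.d.

## 2.1 Notation and Setup

A random matrix $X\in\mathbb R^{n\times p}$ is *right-rotationally invariant* if $XO\overset d=X$ for every orthogonal $O$. We observe such an $X$ together with

$$y=X\beta+\sigma\epsilon,$$

where $\epsilon\sim\mathsf N(0,I_n)$ is independent of $X$, and $\beta\in\mathbb R^p$ and $\sigma>0$ are unknown. The Gram matrix $K=XX^\top$ has eigenvalues $\lambda_1\le\dots\le\lambda_n$. All eigenvalues are listed in increasing order, and $\|\cdot\|$ denotes the Euclidean or operator norm.

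**Definition 2.1 (Split).** Let $N=m+k$. An *$(m,k)$-split* is a Markov kernel taking $(X,y)$ to $\mathbb R^{N\times p}\times\mathbb R^N$. It may depend on the law of $X$, but not on $(\beta,\sigma)$. The first $m$ rows of its output are the training set, and the last $k$ are the test set.

An *ideal design of level $\theta>0$* is a random matrix $Z$ with row blocks $Z_1\in\mathbb R^{m\times p}$ and $Z_2\in\mathbb R^{k\times p}$, where $Z_2$ has i.i.d. $\mathsf N(0,\theta/n)$ entries and is independent of $Z_1$. The law of $Z_1$ is arbitrary.

The split has *error at most $\delta$ at level $\theta$* if there is one such $Z$ for which, for all $(\beta,\sigma)$, the output is within total variation distance $\delta$ of the *ideal data* $(Z,Z\beta+\sigma\epsilon')$. Here $\epsilon'\sim\mathsf N(0,I_N)$ is independent of $Z$.

A split is *orthogonal* if it returns $(UX,Uy)$, where $UU^\top=I_N$ and $U$ is computed from $K$ and independent randomness. All our constructions are orthogonal.

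## 2.2 Useful Results

**Lemma 2.2.** *If $W$ is right-rotationally invariant, its conditional law given $WW^\top=H$ is that of $W_0O$. Here $O$ is Haar, and $W_0$ is any matrix of the same size with $W_0W_0^\top=H$.*

*Proof.* Multiplying $W$ by an independent Haar matrix changes neither its law nor its Gram matrix. Two matrices of the same size with equal Gram matrices differ by a right orthogonal factor, which the Haar matrix absorbs. □

Call $H$ a *compression* of $K$ if $H=UKU^\top$ for some $U$ with orthonormal rows.

**Lemma 2.3 (Cauchy; Fan and Pall [FP57]).** *For $N\le n$, a real symmetric $N\times N$ matrix with eigenvalues $\xi_i$ is a compression of $K$ if and only if $\lambda_i\le\xi_i\le\lambda_{i+n-N}$ for all $i\le N$.*

The admissible $U$ form compact sections of a closed set, so $U$ can be chosen measurably in $(K,H)$.

**Lemma 2.4.** *Let $Z$ have row blocks $Z_1,Z_2$, and let $z>0$ not be an eigenvalue of $A=Z_1^\top Z_1$. The number of eigenvalues of $ZZ^\top$ above $z$ equals the corresponding number for $Z_1Z_1^\top$, plus the number of eigenvalues of $Z_2(z-A)^{-1}Z_2^\top$ above $1$. The same holds with "below" in place of "above".*

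*Proof.* The Schur complement of $Z_1Z_1^\top-z$ in $ZZ^\top-z$ is

$$Z_2\left[I-A(A-z)^{-1}\right]Z_2^\top-z=z\left[Z_2(z-A)^{-1}Z_2^\top-I\right].$$

The inertia of a symmetric matrix is the sum of the inertias of an invertible diagonal block and its Schur complement. □

**Lemma 2.5.** *Let $G\in\mathbb R^{k\times p}$ have i.i.d. standard Gaussian entries, and let $M$ be fixed and symmetric. With probability at least $1-e^{-k}$,*

$$\|GMG^\top-\mathsf{Tr}(M)I_k\|\le 8\sqrt k\,\|M\|_F+16k\|M\|.$$

*Proof.* For a standard normal $g$ and $|u|<1/2$, one has $\log\mathbb Ee^{u(g^2-1)}\le u^2/(1-2|u|)$. Diagonalizing $M$ and applying the Chernoff bound gives, for each unit vector $v$,

$$\mathbb P\left(|v^\top GMG^\top v-\mathsf{Tr}M|>2\sqrt t\,\|M\|_F+2t\|M\|\right)\le2e^{-t}.$$

Take $t=4k$ and a $1/4$-net of the sphere with at most $9^k$ points. The norm of a symmetric matrix is at most twice the largest absolute value of its quadratic form on the net, and $2\cdot9^ke^{-4k}\le e^{-k}$. □

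## 2.3 A Modified Sample Split

The procedure simulates the design we would like to have, and then rotates the real data to match its Gram matrix.

1. Using $K$ and independent randomness, simulate an $N\times p$ matrix $Z$, with $N\le n$, that is right-rotationally invariant given $K$.
2. If $ZZ^\top$ is a compression of $K$, find $U$ with orthonormal rows such that $UKU^\top=ZZ^\top$. Otherwise, take any fixed $U$ with orthonormal rows.
3. Return $(UX,Uy)$.

**Proposition 2.6.** *Given $K$, the total variation distance between this output and $(Z,Z\beta+\sigma\epsilon')$ equals*

$$\mathbb P\left(ZZ^\top\text{ is not a compression of }K\mid K\right)$$

*for all $(\beta,\sigma)$. No orthogonal split has a smaller conditional distance to this target.*

*Proof.* Condition on $K$ and $H=ZZ^\top$, which fixes $U$. Both $X$ and $Z$ remain right-rotationally invariant. If $H$ is a compression of $K$, then $UX$ and $Z$ have the same Gram matrix, and hence the same conditional law by Lemma 2.2. Moreover, $Uy=UX\beta+\sigma U\epsilon$, where $U\epsilon$ is standard Gaussian and independent of $UX$. This gives the upper bound. The lower bound holds because the Gram matrix returned by any orthogonal split is a compression of $K$. □

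It remains to choose $Z$. Let $m+2k\le n$, and choose training eigenvalues $\mu_1\le\dots\le\mu_m$ with

$$\lambda_{j+k}\le\mu_j\le\lambda_{j+n-m-k}. \tag{2.1}$$

At most $p$ of these are nonzero, so some $\Delta\in\mathbb R^{m\times p}$ satisfies $\Delta\Delta^\top=\operatorname{diag}(\mu)$. Let $Z_1=\Delta O$ with $O$ Haar. Independently, let $Z_2$ have independent rows $\mathsf N(0,\theta_iI_p/n)$, for levels $\theta_1,\dots,\theta_k>0$.

The simplest choice is $m=n-2\ell$ and $\mu_j=\lambda_{j+\ell}$, with $\ell\ge k$. The ideal training set then has the law of the original data, written in the left singular basis, with the $\ell$ largest and $\ell$ smallest singular directions removed.

With $A=Z_1^\top Z_1$, define

$$s(z)=\frac1n\mathsf{Tr}(z-A)^{-1}=\frac1n\left[\frac{p-m}z+\sum_{j=1}^m\frac1{z-\mu_j}\right],$$

$$e(z)=\frac{8\sqrt k\,\|(z-A)^{-1}\|_F+16k\|(z-A)^{-1}\|}{n}.$$

Both depend on $A$ only through $\mu$.

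**Theorem 2.7.** *Fix $K$ and assume (2.1). Suppose that positive numbers $z_-,z_+$ satisfy $\lambda_k\le z_-<\mu_1$ and $\mu_m<z_+\le\lambda_{n-k+1}$, and that*

$$s(z_+)+e(z_+)\ \le\ \frac1{\theta_i}\ \le\ s(z_-)-e(z_-)\qquad\text{for all }i\le k. \tag{2.2}$$

*Then, given $K$, the output is within total variation distance $e^{-k}$ of $(Z,Z\beta+\sigma\epsilon')$, for all $(\beta,\sigma)$. If $\lambda_k=0$, the conditions involving $z_-$ may be omitted.*

*Proof.* Write $Z_2=\Theta^{1/2}G/\sqrt n$ with $\Theta=\operatorname{diag}(\theta_i)$, and condition on $Z_1$. We need the two one-sided bounds

$$\tfrac1nG(z_+-A)^{-1}G^\top\preceq(s(z_+)+e(z_+))I,\qquad \tfrac1nG(z_--A)^{-1}G^\top\succeq(s(z_-)-e(z_-))I.$$

By the proof of Lemma 2.5, they fail with total probability at most $4\cdot9^ke^{-4k}$, which is at most $e^{-k}$ for $k\ge2$. For $k=1$, a single unit vector replaces the net, and the probability is at most $4e^{-4}\le e^{-1}$.

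When they hold, (2.2) gives

$$Z_2(z_+-A)^{-1}Z_2^\top\preceq I\preceq Z_2(z_--A)^{-1}Z_2^\top.$$

By Lemma 2.4, all eigenvalues $\xi_i$ of $ZZ^\top$ then lie in $[z_-,z_+]\subseteq[\lambda_k,\lambda_{n-k+1}]$. If $\lambda_k=0$, the bound $\xi_1\ge\lambda_k$ is automatic.

Cauchy interlacing gives $\xi_j\le\mu_j\le\xi_{j+k}$. We now check the inequalities of Lemma 2.3:

- For $i\le k$, we have $\xi_i\ge\lambda_k\ge\lambda_i$.
- For $i>k$, we have $\xi_i\ge\mu_{i-k}\ge\lambda_i$.
- For $i\le m$, we have $\xi_i\le\mu_i\le\lambda_{i+n-N}$.
- For $i>m$, we have $\xi_i\le\lambda_{n-k+1}\le\lambda_{i+n-N}$.

Thus $ZZ^\top$ is a compression of $K$, and Proposition 2.6 applies. □

Since the theorem is conditional on $K$, all parameters may be chosen after seeing the singular values. No knowledge of the dependence between the rows is needed.

*Remark 1.* Test rows that are too long push an eigenvalue above the available spectrum, and test rows that are too short leave one below it. Condition (2.2) asks for a length that avoids both. To see when there is room, define

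$$\varphi_{a,b}(t)=1+\frac{a}{(t-a)(1-t/b)},\qquad 0<a<t<b\le\infty.$$

Direct calculation gives

$$s(z_-)-s(z_+)=\left(\frac1{z_-}-\frac1{z_+}\right)\left(\frac pn-\frac1n\sum_{j=1}^m\varphi_{z_-,z_+}(\mu_j)\right). \tag{2.3}$$

This also holds for $z_+=\infty$, with $s(\infty)=0$. Each training direction thus spends $\varphi(\mu_j)$ out of a total budget of $p$.

## 2.4 The Risk of an Arbitrary Algorithm

For an estimator $\hat\beta$, let $R=\|\hat\beta-\beta\|^2/n$. Up to a scale factor, this is the risk on an independent population studied in [Luo24; LLS24], conditional on the training data.

**Corollary 2.8.** *In Theorem 2.7, let $k$ be even, and give half the test rows level $\theta'$ and half level $\theta''>\theta'$. Fit any $B$ algorithms to the training set. For each, let $S'$ and $S''$ be its mean squared residuals on the two halves. For $0<\eta<1$, with probability at least $1-e^{-k}-4Be^{-k\eta^2/16}$ given $K$, all $B$ fits satisfy*

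$$\left|\frac{S''-S'}{\theta''-\theta'}-R\right|\le\eta\,\frac{2\sigma^2+(\theta'+\theta'')R}{\theta''-\theta'}.$$

*Proof.* Under the ideal law, given the training set and a fit, its test residuals are independent $\mathsf N(0,\sigma^2+\theta_iR)$. Apply $\mathbb P(|\chi_d^2/d-1|>\eta)\le2e^{-d\eta^2/8}$ with $d=k/2$, take a union bound, and add the total variation error. □

With a single level $\theta$, the same argument makes the residual sum of squares divided by $\sigma^2+\theta R$ a $\chi_k^2$ pivot. The resulting confidence intervals have coverage within $e^{-k}$ of nominal.

# 3 The price of a test set

## 3.1 Preliminaries

We now assume that $p/n\to\gamma\in(0,\infty)$, and that the empirical law of $\lambda_1,\dots,\lambda_n$ converges weakly in probability to a nonrandom law $\nu$. Let $q$ be the quantile function of $\nu$, and let $a\le b\le\infty$ be the endpoints of its support. We do not assume that the extreme eigenvalues converge.

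**Definition 3.1 (Capacity).** A fraction $\alpha\in(0,1)$ is *achievable* if, for some constants $\kappa,\theta>0$, there are $(\lfloor\alpha n\rfloor,\lfloor\kappa n\rfloor)$-splits whose error at level $\theta$ tends to zero. The *capacity* $\alpha^*$ is the supremum of the achievable fractions, with $\sup\emptyset=0$.

When $a>0$, let $\varphi=\varphi_{a,b}$, extended by $+\infty$ at $a$ and at a finite $b$. Define

$$\Gamma(\alpha)=\int_0^\alpha\ \min_{q(u)\le t\le q(u+1-\alpha)}\varphi(t)\ du,\qquad0<\alpha\le1.$$

The interval in the minimum is the range that interlacing allows for a training eigenvalue. Hence $\Gamma(\alpha)$ is the least budget, in the sense of Remark 1, that a training fraction $\alpha$ can spend. It is nondecreasing in $\alpha$, and $\Gamma(1)=\int\varphi\,d\nu$.

## 3.2 The Capacity

**Theorem 3.2.** *Assume the setting of Section 3.1, with $a>0$.*

1. *If $\Gamma(\alpha')\le\gamma$, every $\alpha\in(0,\alpha')$ is achievable by orthogonal splits. With probability tending to one, their conditional error given $K$ is at most $e^{-k}$.*
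2. *If $X$ has rank $n$ almost surely, every achievable $\alpha$ satisfies $\Gamma(\alpha)\le\gamma$.*

*Consequently, for designs of full row rank,*

$$\alpha^*=\sup\{\alpha\in(0,1]:\Gamma(\alpha)\le\gamma\},\qquad\text{and}\qquad\alpha^*=1\iff\gamma\ge\int\varphi\,d\nu.$$

*Proof.* Part 2 is proved in Appendix A. The formula for $\alpha^*$ follows from the two parts. For the last equivalence, it suffices to note that $\Gamma(1)\le\lim_{\alpha\uparrow1}\Gamma(\alpha)$. This follows from Fatou's lemma, because $q$ is continuous almost everywhere and $\varphi$ is continuous as a map into $(0,\infty]$.

We prove part 1. Let $c=(a+b)/2$, and let $h(u)$ be the point of $[q(u),q(u+1-\alpha')]$ nearest to $c$. When $b=\infty$, this means the right endpoint. Since $\varphi$ decreases up to $c$ and increases afterwards,

$$\int_0^{\alpha'}\varphi(h(u))\,du=\Gamma(\alpha')\le\gamma.$$

As $h$ is nondecreasing and the integral is finite, $a<h(u)<b$ for every $u\in(0,\alpha')$.

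Set $\tau=(\alpha'-\alpha)/2$, $\ell=\lfloor\tau n\rfloor$ and $m=\lfloor\alpha n\rfloor$. Let $\mu_j$ be the point of $[\lambda_{j+\ell},\lambda_{j+n-m-\ell}]$ nearest to $c$. Then (2.1) holds whenever $k\le\ell$.

Convergence of quantiles gives $\mu_{\lceil un\rceil}\to h(u+\tau)$ in probability for almost every $u\in(0,\alpha)$. It also gives

$$h(\tau/2)-o_P(1)\le\mu_1\le\mu_m\le h(\alpha'-\tau/2)+o_P(1).$$

Thus, with probability tending to one, all $\mu_j$ lie in a fixed compact interval $J\subset(a,b)$. For positive $z\notin J$, it follows that

$$s(z)\xrightarrow{p}s_\infty(z)=\frac{\gamma-\alpha}z+\int_\tau^{\alpha'-\tau}\frac{du}{z-h(u)}.$$

Since $\varphi\ge1$, we have $\int_\tau^{\alpha'-\tau}\varphi(h(u))\,du\le\gamma-2\tau$. Also, $\varphi_{z_-,z_+}\to\varphi$ uniformly on $J$ as $z_-\downarrow a$ and $z_+\uparrow b$. By the limiting form of (2.3), we can therefore fix $z_-\in(a,\min J)$ and $z_+\in(\max J,b)$ with

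$$s_\infty(z_-)>s_\infty(z_+)>0.$$

The last inequality uses $\gamma\ge\Gamma(\alpha')>\alpha$. Fix any $1/\theta$ strictly between these two values.

For $k=\lfloor\kappa n\rfloor$, we have $e(z_\pm)\le C(\sqrt\kappa+\kappa)$ whenever all $\mu_j\in J$, with $C$ independent of $\kappa$. For small $\kappa$, condition (2.2) therefore holds with probability tending to one. Take $\kappa$ also smaller than the positive numbers $\tau$, $\nu([0,z_-))$ and $\nu((z_+,\infty))$. Then $k\le\ell$, and with probability tending to one, $\lambda_k\le z_-$ and $z_+\le\lambda_{n-k+1}$.

Theorem 2.7 now gives the conditional claim. Since $\theta$ is nonrandom, $Z_2$ is independent of $(K,Z_1)$, so $Z$ is an ideal design. The unconditional error is at most $e^{-k}+o(1)$. □

The proof leaves an open interval of levels, so Corollary 2.8 applies with two fixed levels. For bounded $\sigma$ and $R$, it estimates $B$ risks simultaneously at rate $\sqrt{\log(2B)/n}$, provided $\log B=o(n)$.

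If the spectrum reaches zero, the obstruction at the lower edge disappears in the following cases.

**Proposition 3.3.** *Suppose that $a=0$, that $\nu$ has no atom at $b$, and that either $\gamma<1$ or $\nu(\{0\})=0$. Then every $\alpha\in(0,1)$ is achievable by orthogonal splits.*

*Proof.* Repeat the preceding proof with $\alpha'=1$, $h=q$ and $\mu_j=\lambda_{j+\ell}$. Since there is no atom at $b$, some fixed $z_+<b$ exceeds $\mu_m$ by a fixed margin with probability tending to one.

If $\gamma<1$, take $\kappa<1-\gamma$ as well. Then $\lambda_k=0$ eventually, and (2.2) only requires $\theta$ to be small.

If $\nu(\{0\})=0$, then $\gamma\ge1$ and $J\subset(0,b)$. Since $\gamma>\alpha$, we have $s_\infty(z_-)\to\infty$ as $z_-\downarrow0$. Thus $s_\infty(z_-)>s_\infty(z_+)$ for some $z_->0$, and the rest is unchanged. □

Strictly above the threshold, and with regular edges, each test sample costs only a bounded number of training samples.

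**Proposition 3.4.** *Suppose that $0<a<b<\infty$ and $\Gamma(1)<\gamma$. Suppose that for some $L>1$ and all small $u$,*

$$q(Lu)-a\ge2(q(u)-a),\qquad b-q(1-Lu)\ge2(b-q(1-u)),$$

*as holds for square-root edges. Then, for every sufficiently small $\kappa>0$, the training fraction $1-6L\kappa$ is achievable with test fraction $\kappa$.*

*Proof.* Use $\alpha'=1$, $\tau=3L\kappa$ and $\mu_j=\lambda_{j+\ell}$, with

$$z_-=a+\tfrac32(q(2\kappa)-a),\qquad z_+=b-\tfrac32(b-q(1-2\kappa)).$$

Finiteness of $\Gamma(1)$ excludes atoms at $a$ and $b$, so $\nu([0,z_-))$ and $\nu((z_+,\infty))$ are at least $2\kappa$. Up to $o_P(1)$, all $\mu_j$ lie in $[q(2L\kappa),q(1-2L\kappa)]$. On this interval,

$$t-z_-\ge(t-a)/4,\qquad z_+-t\ge(b-t)/4. \tag{3.1}$$

Both $1/(t-a)$ and $1/(b-t)$ are $\nu$-integrable. By dominated convergence, as $\kappa\to0$, the values $s_\infty(z_-)$ and $s_\infty(z_+)$ tend to positive limits whose difference is $(1/a-1/b)(\gamma-\Gamma(1))>0$.

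It remains to bound $e(z_\pm)$. Put $M=(z_\pm-A)^{-1}$ and $d=k\|M\|/n$. Monotonicity gives

$$\frac{u}{q(u)-a}\le\int_0^u\frac{dv}{q(v)-a}\to0\qquad\text{as }u\to0,$$

and likewise at $b$. By (3.1), $d\le d_\kappa+o_P(1)$ with $d_\kappa\to0$, and $\mathsf{Tr}|M|/n\le C+o_P(1)$ with $C$ independent of $\kappa$. Finally, $\|M\|_F^2\le\|M\|\,\mathsf{Tr}|M|$ gives

$$e(z_\pm)\le8\sqrt{Cd_\kappa}+16d_\kappa+o_P(1).$$

So for small $\kappa$ and a fixed $\theta$, Theorem 2.7 applies with probability tending to one. □

## 3.3 Comparison to the Gaussian Setting

For i.i.d. Gaussian designs with $\gamma>1$, integration against the Marchenko–Pastur law gives $\Gamma(1)=(\gamma+1)/2<\gamma$. This agrees with the validity of ordinary sample splitting. The capacity remains one under very general row dependence.

**Corollary 3.5.** *Let $X=\Sigma^{1/2}G/\sqrt n$, where $G\in\mathbb R^{n\times p}$ is standard Gaussian and $\Sigma\succeq0$ is independent of $G$. Suppose that the spectral law of $\Sigma$ converges weakly in probability to a nonrandom law $\pi$ with $\pi(\{0\})=0$. Then, for every $\gamma$, every $\alpha\in(0,1)$ is achievable by orthogonal splits.*

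*Proof.* By [SB95; SC95], the limit $\nu$ exists and depends only on $(\pi,\gamma)$. It has a density on $(0,\infty)$ and mass $\max(0,1-\gamma)$ at zero. If $a=0$, Proposition 3.3 applies.

If $a>0$, then $\gamma\ge1$, and it suffices to show $\Gamma(1)\le\gamma$. This may be checked on any design with the same $(\nu,\gamma)$. Take $p=\lceil\gamma n\rceil$, and let $\Sigma$ be diagonal with $\Sigma_{ii}$ the $i/(n+1)$ quantile of $\pi$. This design has rank $n$.

Let $\theta$ be the $1/2$ quantile of $\pi$. For $i\le k\le n/2$, we have $\Sigma_{ii}\le\theta\le\Sigma_{n+1-i,n+1-i}$. Hence some unit-norm combination of rows $i$ and $n+1-i$ has law $\mathsf N(0,\theta I_p/n)$. These $k$ combinations are independent of each other and of the remaining $n-2k$ rows, so they give a split with error zero. The auxiliary design has capacity one, and Theorem 3.2 yields $\Gamma(1)\le\gamma$. □

This covers the autocorrelated, equicorrelated and multivariate $t$ designs of [Luo24, Section 2.2]. The split of $X$ is computed from $K$ without knowledge of $\Sigma$.

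Other spectra behave differently. In the following examples, $X$ has rank $n$ and $a>0$.

1. **Alternating spectrum.** Suppose half the singular values equal $1$ and half equal $2$, the spectrum used for weight matrices in [Luo24, Section 5.3]. Then $\Gamma(\alpha)=\alpha\varphi(5/2)=25\alpha/9$ for $\alpha\le1/2$, and $\Gamma(\alpha)=\infty$ otherwise. Hence $\alpha^*=\min(1/2,\,9\gamma/25)$.
2. **Semicircle law on $[a,b]$.** The capacity is one exactly when $\gamma\ge1+8ab/(b-a)^2$. On $[1,4]$, the transition is at $\gamma=41/9$.
3. **Uniform law on $[a,b]$.** The integral in (0.1) diverges, so $\alpha^*<1$ at every aspect ratio.
4. **Orthonormal rows.** Here $a=b$ and $\alpha^*=0$.

*Remark 2.* For orthogonal splits, the budget constraint already follows from isotropy of a single test row. Suppose the spectrum of $K$ lies in a fixed interval $(z_-,z_+)$ with $0<z_-<z_+<\infty$. Let $Z_1$ be the training output, and let a test row $x$ satisfy $\mathbb E[xx^\top\mid Z_1]=cI_p$ with $c>0$. Lemma 2.4 gives $x^\top(z_--A)^{-1}x\ge1\ge x^\top(z_+-A)^{-1}x$. Taking conditional expectations and using (2.3) yields $\sum_j\varphi_{z_-,z_+}(\mu_j)\le p$.

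## 3.4 What Remains

We have found the supremum of the training fractions, but not the best test fraction for each training fraction. The upper bound uses uniformity over all $(\beta,\sigma)$, and we do not claim it when $\sigma$ is confined to a compact range. If $\sigma$ is known, one can append $k$ zero rows with simulated labels, which removes the lower constraint in Theorem 2.7. Finally, the guarantee for the covariates does not involve the noise, but the guarantee for the labels relies on its being Gaussian.

# A Proofs

We prove part 2 of Theorem 3.2 in three steps. Any split can be replaced by a linear one. An accurate linear split is nearly orthogonal. A nearly orthogonal split obeys the budget in (2.3).

## A.1 Reduction to Linear Splits

**Lemma A.1.** *Suppose $X$ has rank $n$ almost surely. Suppose a split has error at most $\delta$, and let $P$ be the law of its ideal design. Then one can construct $(X,U,\epsilon)$, where $X$ has its given law, $U\in\mathbb R^{N\times n}$, and $\epsilon\sim\mathsf N(0,I_n)$ is independent of $(X,U)$, such that*

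$$d_{\mathrm{TV}}\big(\mathrm{Law}(UX,U\epsilon),\ P\otimes\mathsf N(0,I_N)\big)\le\delta.$$

*Proof.* Write $(Z,w)$ for the output and $Q=P\otimes\mathsf N(0,I_N)$. For every $(\beta,\sigma)$, the law of $(Z,(w-Z\beta)/\sigma)$ is within $\delta$ of $Q$. By convexity, this remains true when $\beta\sim\mathsf N(0,I_p)$ is independent of $(X,\epsilon)$.

Set $\tilde\beta=\beta+\sigma X^+\epsilon$ and $U=ZX^+$, where $X^+$ is the pseudoinverse. Since $XX^+=I_n$,

$$y=X\tilde\beta,\qquad\frac{w-Z\beta}\sigma=\frac{w-Z\tilde\beta}\sigma+U\epsilon. \tag{A.1}$$

Consider the alternative law under which $\tilde\beta\sim\mathsf N(0,I_p)$ is independent of $(X,\epsilon)$, and $(Z,w)$ is drawn from the split at $(X,X\tilde\beta)$. Its distance from the true law of $(X,\epsilon,\tilde\beta,Z,w)$ is at most $\mathbb E\min(1,\sigma\|X^+\epsilon\|)$, which tends to zero as $\sigma\to0$. We work under this alternative law. It does not depend on $\sigma$, and it makes $\epsilon$ independent of $(X,\tilde\beta,Z,w)$.

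Let $E=\{w=Z\tilde\beta\}$. Outside $E$, the residual in (A.1) diverges as $\sigma\to0$. Therefore, for every Borel set $S$ that is bounded in its second coordinate,

$$\mathbb P\big(E,\ (Z,U\epsilon)\in S\big)\ge Q(S)-\delta.$$

Monotone convergence extends this to all Borel $S$.

Given $(X,X\tilde\beta,Z,w)$, the component $(I-X^+X)\tilde\beta$ is still standard Gaussian on the null space of $X$. If $Z(I-X^+X)\ne0$, then $E$ has conditional probability zero. Hence $Z=UX$ almost surely on $E$. Thus $\mathbb P((UX,U\epsilon)\in S)\ge Q(S)-\delta$ for all $S$, as required. □

## A.2 Linear Splits Are Nearly Orthogonal

**Lemma A.2.** *Let $U$ be a sequence of random matrices with $N\to\infty$ rows, and let $\epsilon$ be standard Gaussian and independent of $U$. Suppose that $d_{\mathrm{TV}}(\mathrm{Law}(U\epsilon),\mathsf N(0,I_N))\to0$. Then, for each $\eta>0$, only $o_P(N)$ eigenvalues of $UU^\top$ lie outside $[1-\eta,1+\eta]$.*

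*Proof.* Call these eigenvalues $\omega_i$. The variable $(\|U\epsilon\|^2-N)/\sqrt{2N}$ converges in law to $\mathsf N(0,1)$. Taking the modulus of its characteristic function conditional on $U$ gives

$$\liminf\ \mathbb E\prod_{i=1}^N\left(1+\frac{2t^2\omega_i^2}N\right)^{-1/4}\ge e^{-t^2/2}. \tag{A.2}$$

Put $V=N^{-1}\sum_i\omega_i^2$. The product is at most $(1+2t^2V)^{-1/4}$, so

$$\limsup\mathbb P(V\ge t^{-2})\le\frac{1-e^{-t^2/2}}{1-3^{-1/4}}.$$

Letting $t\to0$ shows that $V=O_P(1)$. Now $\|U\epsilon\|^2/N\to1$ in probability, and its conditional variance is $2V/N$. Hence its conditional mean $N^{-1}\sum_i\omega_i$ also tends to $1$ in probability.

Let $\tilde\omega_i=\min(\omega_i,N^{1/4})$ and $\tilde V=N^{-1}\sum_i\tilde\omega_i^2$. Truncation changes the mean by at most $N^{-1/4}V$. Thus $N^{-1}\sum_i\tilde\omega_i\to1$ in probability, and $\tilde V\ge1-o_P(1)$.

Using $\log(1+x)\ge x(1-x)$ for $x\ge0$, the product in (A.2) at $t=1$ is at most

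$$Y=\exp\left(-(1-2N^{-1/2})\tilde V/2\right).$$

For $N\ge4$ we have $0\le Y\le1$. Moreover, $Y\le e^{-1/2}+o_P(1)$, while $\liminf\mathbb EY\ge e^{-1/2}$. These force $Y\to e^{-1/2}$, and so $\tilde V\to1$, in probability. Therefore $N^{-1}\sum_i(\tilde\omega_i-1)^2\to0$ in probability, which proves the claim. □

## A.3 Proof: The Upper Bound on Capacity

Let $\alpha$ be achievable, with constants $\kappa$ and $\theta$. Take $U$ from Lemma A.1 and put $Z=UX$. Let $Z_1,Z_2$ be its row blocks, and let $\mu_j$ be the eigenvalues of $Z_1Z_1^\top$.

**Approximate interlacing.** Fix $\eta\in(0,1)$, and let $r$ count the eigenvalues of $UU^\top$ outside $[1-\eta,1+\eta]$. Lemma A.2 gives $r=o_P(n)$. If $T$ is any submatrix of rows of $U$, Cauchy interlacing shows that $TT^\top$ has at most $r$ such eigenvalues. We claim that for every $t>0$,

$$\begin{aligned}\#\{\text{eigenvalues of }TKT^\top\text{ below }(1-\eta)t\}&\le\#\{i:\lambda_i<t\}+r,\\ \#\{\text{eigenvalues of }TKT^\top\text{ above }(1+\eta)t\}&\le\#\{i:\lambda_i>t\}+r.\end{aligned} \tag{A.3}$$

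For the first inequality, intersect the spectral subspace being counted with the spectral subspace of $TT^\top$ for $[1-\eta,1+\eta]$. This loses at most $r$ dimensions. On the intersection, $T^\top$ is injective, and every nonzero $v$ satisfies

$$(T^\top v)^\top K(T^\top v)<(1-\eta)t\|v\|^2\le t\|T^\top v\|^2.$$

The Courant–Fischer theorem gives the claim. The second inequality is proved in the same way.

When $T$ consists of the training rows, (A.3) yields

$$(1-\eta)\lambda_{j-r}\le\mu_j\le(1+\eta)\lambda_{j+n-m+r}$$

whenever the indices are in range. We also apply (A.3) with $T=U$. Since $\eta$ is arbitrary, we obtain two facts.

- **(a)** If $J$ is a closed interval containing the support of $\nu$ in its interior, then $ZZ^\top$ and $Z_1Z_1^\top$ have $o_P(n)$ eigenvalues outside $J$.
- **(b)** For almost every $u\in(0,\alpha)$, the distance from $\mu_{\lceil un\rceil}$ to $[q(u),q(u+1-\alpha)]$ tends to zero in probability.

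Both facts concern only the law of $Z$. As the total variation error vanishes, they also hold for the ideal design. From now on $Z$ is ideal, so that $Z_2$ is Gaussian and independent of $Z_1$.

**The budget.** Choose $0<z_-<a$ and $z_+>b$, taking $z_+=\infty$ if $b=\infty$. Choose $J\subset(z_-,z_+)$ as in (a). Rotate the rows of $Z_1$ into an eigenbasis of $Z_1Z_1^\top$, and let $W$ consist of those rows with $\mu_j\in J$. Then $W$ is independent of $Z_2$. Put $A=W^\top W$ and $s(z)=n^{-1}\mathsf{Tr}(z-A)^{-1}$.

The Gram matrix of $W$ stacked on $Z_2$ is a compression of $ZZ^\top$. It therefore has $o_P(n)$ eigenvalues outside $J$. By Lemma 2.4, the $k\times k$ matrix

$$M_-=Z_2(z_--A)^{-1}Z_2^\top$$

has $o_P(n)$ eigenvalues below $1$. The resolvent has bounded norm and $\|Z_2\|=O_P(1)$, so $\|M_-\|=O_P(1)$. Since $k/n\to\kappa>0$, it follows that $k^{-1}\mathsf{Tr}M_-\ge1-o_P(1)$.

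Given $W$, this normalized trace has mean $\theta s(z_-)$ and variance $2\theta^2\|(z_--A)^{-1}\|_F^2/(kn^2)\to0$. Hence

$$\theta s(z_-)\ge1-o_P(1).$$

The same argument at the upper edge gives $\theta s(z_+)\le1+o_P(1)$, which is trivial if $z_+=\infty$. Applying (2.3) to $W$, we conclude that

$$\frac1n\sum_{j:\,\mu_j\in J}\varphi_{z_-,z_+}(\mu_j)\le\gamma+o_P(1).$$

The function $\varphi_{z_-,z_+}$ is positive, bounded and continuous on $J$. Taking expectations, and using (b) together with Fatou's lemma, gives

$$\int_0^\alpha\ \min_{q(u)\le t\le q(u+1-\alpha)}\varphi_{z_-,z_+}(t)\ du\le\gamma.$$

Finally, let $z_-\uparrow a$ and, if $b<\infty$, let $z_+\downarrow b$. The continuous functions $\varphi_{z_-,z_+}$ increase to $\varphi$ on each of the compact intervals above, so their minima increase to the minimum of $\varphi$. Monotone convergence gives $\Gamma(\alpha)\le\gamma$. □

# References

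[Abb+19] Alia Abbara, Antoine Baker, Florent Krzakala, and Lenka Zdeborová. *On the Universality of Noiseless Linear Estimation with Respect to the Measurement Matrix*. 2019. arXiv:1906.04735.

[AZP24] Alexander Atanasov, Jacob A. Zavatone-Veth, and Cengiz Pehlevan. *Risk and cross validation in ridge regression with correlated samples*. 2024. arXiv:2408.04607.

[BN11] Florent Benaych-Georges and Raj Rao Nadakuditi. "The eigenvalues and eigenvectors of finite, low rank perturbations of large random matrices". In: *Advances in Mathematics* 227 (2011), pp. 494–521.

[Dha+23] Ameer Dharamshi et al. *Generalized Data Thinning Using Sufficient Statistics*. 2023. arXiv:2303.12931.

[Dha+24] Ameer Dharamshi et al. *Decomposing Gaussians with Unknown Covariance*. 2024. arXiv:2409.11497.

[Dha+25] Ameer Dharamshi et al. *Thinning a Wishart Random Matrix*. 2025. arXiv:2502.09957.

[FP57] Ky Fan and Gordon Pall. "Imbedding conditions for Hermitian and normal matrices". In: *Canadian Journal of Mathematics* 9 (1957), pp. 298–304.

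[GHW79] Gene H. Golub, Michael Heath, and Grace Wahba. "Generalized Cross-Validation as a Method for Choosing a Good Ridge Parameter". In: *Technometrics* 21.2 (1979), pp. 215–223.

[HT74] Ole Håvard Hansen and Erik N. Torgersen. "Comparison of Linear Normal Experiments". In: *Annals of Statistics* 2.2 (1974), pp. 367–373.

[Lei+21] James Leiner, Boyan Duan, Larry Wasserman, and Aaditya Ramdas. *Data fission: splitting a single data point*. 2021. arXiv:2112.11079.

[LLS24] Kevin Luo, Yufan Li, and Pragya Sur. *ROTI-GCV: Generalized Cross-Validation for right-ROTationally Invariant Data*. 2024. arXiv:2406.11666.

[LS23] Yufan Li and Pragya Sur. *Spectrum-Aware Adjustment: A New Debiasing Framework with Applications to Principal Component Regression*. 2023. arXiv:2309.07810.

[Luo24] Kevin Luo. *High Dimensional Linear Interpolation for Structured Data*. Undergraduate thesis, Harvard University, 2024.

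[Per09] Patrick O. Perry. *Cross-Validation for Unsupervised Learning*. 2009. arXiv:0909.3052.

[RR19] Assaf Rabinowicz and Saharon Rosset. *Cross-Validation for Correlated Data*. 2019. arXiv:1904.02438.

[SB95] Jack W. Silverstein and Z. D. Bai. "On the empirical distribution of eigenvalues of a class of large dimensional random matrices". In: *Journal of Multivariate Analysis* 54 (1995), pp. 175–192.

[SC95] Jack W. Silverstein and Sang-Il Choi. "Analysis of the limiting spectral distribution of large dimensional random matrices". In: *Journal of Multivariate Analysis* 54 (1995), pp. 295–309.

[Swe80] Anders Rygh Swensen. "Deficiencies Between Linear Normal Experiments". In: *Annals of Statistics* 8.5 (1980), pp. 1142–1155.
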